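# A Counting Proof of the Age of Information Guarantee for Wireless Networks with Stochastic Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A base station serves several streams with Bernoulli arrivals over i.i.d. ON/OFF channels, whose states it cannot see in advance. For single packet queues, Kadota and Modiano found the Stationary Randomized policy with the least weighted Age of Information (AoI). They showed that it does not depend on the arrival rates and is within a factor of 4 of the best non-anticipative policy.

We give a short proof of this theorem, with 3 in place of 4. It uses a scalar recursion for the mean AoI and the observation that a packet has any given age in only one slot. The same observation proves their lower bound for arbitrary queueing disciplines. As a supplement, a second count lowers the factor to $1+\sqrt2$, which is the best possible constant for this policy.

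## 1 INTRODUCTION

The AoI of a destination is the age of the freshest packet it holds [2]. When many streams share a wireless channel and packets arrive at random, minimizing the AoI is a control problem with a large state space. It is therefore useful to know how much is lost by ignoring the state and selecting streams with fixed probabilities.

Kadota and Modiano [1] bounded this loss for queues that keep only their freshest packet. We take their Theorem 5, together with the AoI formula in their Proposition 4, as the main theorem. Its proof has two substantial parts. The formula comes from the stationary distribution of a two-dimensional Markov chain. The comparison with the optimum rests on a lower bound obtained by cutting each sample path into inter-delivery intervals.

An example shows why the intervals are unnecessary. Suppose that a destination receives one packet per three slots on average. Each packet has age 1 only once, so the AoI equals 1 in at most a third of the slots. The same holds for age 2. Hence the average AoI is at least $(1+2+3)/3=2$, however the deliveries are spaced.

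Several earlier works are close to ours. The square-root scheduling probabilities, and a lower bound based on inter-delivery times, appear in [3] for deterministic arrivals. Tripathi, Talak and Modiano [4, Theorem 1] compute the AoI of randomized policies on a line network by looking back to the last success on each hop. Viewing the arrivals as a first hop, their argument already avoids the Markov chain, and recursion (3) below is the analogue of their Lemma 1. The shortest earlier route we know to the main theorem combines [4] with the lower bound of [1]. Zhao and Kadota [5] extend [1] to renewal arrivals and retain the factor 4 in the Bernoulli case.

Bounding the AoI separately by the arrival rates and by the channel capacity is also not new: Chen et al. [6] do so for random access. Saurav [7] obtains a factor 3 in a continuous-time M/G/1 model. Our counting inequality can be seen as a finite-horizon, one-sided form of the formula of Inoue et al. [8] for the distribution of the AoI.

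**We prove the main theorem of [1], for all network parameters, without stationary distributions, renewal arguments or inter-delivery times.** The table shows what is replaced.

| Step | Earlier proofs | This paper |
|---|---|---|
| AoI of a randomized policy | Markov chain [1], or last-success times [4] | Expectation of one recursion |
| Bound for one stream | Interval decomposition, two uses of Jensen's inequality, minimization over the last interval [1] | One count, linear in the throughput |
| Comparison with the optimum | Constrained program and an auxiliary policy [1] | A weighted sum of the linear bounds |

Sec. 2 sets up the model. The main theorem is Theorem 4 in Sec. 4, and it needs only Lemma 1 and Proposition 2 from Sec. 3.1. The other results are independent additions: the lower bound of [1] (Sec. 3.2), its Max-Weight guarantee for single packet queues (Sec. 5), and the best constant (Sec. 4.2 and the appendices). We do not revisit the policies of [1] for FIFO queues or for networks without queues.

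## 2 SYSTEM MODEL

We use the model of [1]. A base station (BS) serves $N$ streams in slots $t=1,2,\dots$. Stream $i$ has a weight $w_i>0$ and a queue that is initially empty. Let $a_i(t)$ indicate an arrival to this queue at the start of slot $t$, and let $c_i(t)$ indicate that channel $i$ is ON. All these indicators are independent, with means $\lambda_i\in(0,1]$ and $p_i\in(0,1]$, respectively.

Let $u_i(t)$ indicate that the BS selects stream $i$, so that $\sum_i u_i(t)\le1$. If $u_i(t)c_i(t)=1$, the packet offered by queue $i$, if any, is delivered. The queueing discipline determines which packet is offered. In a *single packet queue*, each arrival replaces the waiting packet.

A policy in the non-anticipative class $\Pi$ may use earlier slots, the current arrivals and private randomness. It may not use the current channel states.

### 2.1 Age of Information

Packets are stamped with their arrival slot, and each destination starts with a packet stamped 0. The AoI is $h_i(t)=t-\tau_i(t)\ge1$, where $\tau_i(t)$ is the largest stamp held by destination $i$ at the start of slot $t$. Define

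$$
\bar h_i(T)=\frac1T\sum_{t=1}^T\mathbb E[h_i(t)],\qquad
J_T^\pi=\frac1N\sum_{i=1}^N w_i\bar h_i(T). \tag{1}
$$

The objective is $\mathbb E[J^\pi]=\limsup_T J_T^\pi$, and $\mathbb E[J^*]$ is its infimum over $\Pi$. We do not assume that limits exist.

Let $z_i(t)$ be the age in slot $t$ of the latest packet of stream $i$, whether or not it has been delivered. Thus $z_i(0)=0$ and $z_i(t)=(1-a_i(t))(z_i(t-1)+1)$.

We will use twice the fact that if $x_{t+1}=rx_t+b_t$ with $0\le r<1$ and $b_t\to b$, then $x_t\to b/(1-r)$. Applied to $\mathbb E[z_i(t)]=(1-\lambda_i)(\mathbb E[z_i(t-1)]+1)$, it gives

$$
\mathbb E[z_i(t)]\to\frac1{\lambda_i}-1. \tag{2}
$$

With single packet queues,

$$
h_i(t+1)=\begin{cases}z_i(t)+1&\text{if }u_i(t)c_i(t)=1,\\ h_i(t)+1&\text{otherwise.}\end{cases} \tag{3}
$$

This holds even when the queue is empty. In that case the destination already has the latest packet, so $z_i(t)=h_i(t)$.

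### 2.2 Throughput

Let $D_i(T)$ be the number of packets delivered to destination $i$ in slots $1,\dots,T$, and put $q_i(T)=\mathbb E[D_i(T)]/T$. We have $D_i(T)\le\sum_{t\le T} a_i(t)$ and $D_i(T)\le\sum_{t\le T} u_i(t)c_i(t)$. Since $c_i(t)$ is independent of $u_i(t)$, taking expectations gives

$$
q_i(T)\le\lambda_i,\qquad \sum_{i=1}^N\frac{q_i(T)}{p_i}\le1. \tag{4}
$$

## 3 LOWER BOUND

Throughout this section, the policy $\pi\in\Pi$ and the queueing discipline are arbitrary. We write $x^+=\max\{x,0\}$.

### 3.1 AoI in terms of the number of deliveries

**Lemma 1.** *For every stream $i$, horizon $T$ and real $\theta>0$,*

$$
\bar h_i(T)\ \ge\ \theta+\frac12-\frac{\theta^2}{2}\Big(q_i(T)+\frac1T\Big). \tag{5}
$$

*Proof.* In each slot $t\le T$, the AoI is the age of one of $D_i(T)+1$ packets: the initial packet or a delivered one. Each packet has age $k$ in only one slot. Therefore

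$$
\sum_{t=1}^T\big(\theta+\tfrac12-h_i(t)\big)^+
\le\big(D_i(T)+1\big)\sum_{k\ge1}\big(\theta+\tfrac12-k\big)^+
\le\big(D_i(T)+1\big)\frac{\theta^2}{2}. \tag{6}
$$

The last step holds because $\sum_{k=1}^n(\theta+\frac12-k)=n\theta-n^2/2\le\theta^2/2$ for every $n$. Drop the positive part on the left, take expectations and divide by $T$. ∎

Define

$$
S=\sum_{i=1}^N\sqrt{\frac{w_i}{p_i}},\qquad
A=\frac1N\sum_{i=1}^N\frac{w_i}{\lambda_i},\qquad
B=\frac{S^2}{N},\qquad
m_i=\frac{S}{\sqrt{w_ip_i}}.
$$

Since $w_im_i^2=S^2/p_i$, the definitions and (4) give

$$
\sum_i w_im_i=S^2,\qquad \sum_i w_im_i^2\,q_i(T)\le S^2. \tag{7}
$$

**Proposition 2.** $\ \liminf_T J_T^\pi\ge\max\{A,\ B/2\}$.

*Proof.* A packet cannot be delivered before it arrives, so $h_i(t+1)\ge z_i(t)+1$. By (2), this gives the bound $A$.

For the other bound, take $\theta=m_i$ in (5), multiply by $w_i$ and sum over $i$. By (7), $NJ_T^\pi\ge S^2-S^2/2-O(1/T)$. ∎

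### 3.2 The throughput lower bound

Another choice of $\theta$ gives [1, Theorem 3]. Let

$$
q_i^*=\min\Big\{\lambda_i,\ \sqrt{\frac{w_ip_i}{2N\gamma^*}}\Big\}. \tag{8}
$$

If $\sum_i\lambda_i/p_i\le1$, we take $\gamma^*=0$, meaning $q_i^*=\lambda_i$. Otherwise we choose $\gamma^*>0$ so that $\sum_iq_i^*/p_i=1$. This is possible because the sum falls continuously from $\sum_i\lambda_i/p_i$ to 0 as $\gamma^*$ grows. Algorithm 1 of [1] is a line search for this vector $q^*$.

**Theorem 3 (Lower bound).** *The vector $q^*$ is the unique minimizer of*

$$
F(q)=\frac1{2N}\sum_{i=1}^Nw_i\Big(\frac1{q_i}+1\Big)
\quad\text{subject to}\quad 0<q_i\le\lambda_i,\quad \sum_i\frac{q_i}{p_i}\le1.
$$

*Under every queueing discipline, every $\pi\in\Pi$ satisfies $\liminf_TJ_T^\pi\ge L_B:=F(q^*)$.*

*Proof.* If $q_i\le\lambda_i$ for all $i$ and $\sum_iq_i/p_i\le1$, then

$$
\sum_i\frac{w_i\,(q_i-q_i^*)}{2N(q_i^*)^2}\ \le\ \gamma^*\sum_i\frac{q_i-q_i^*}{p_i}\ \le\ 0. \tag{9}
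$$

The first inequality holds term by term: either $w_i/(2N(q_i^*)^2)$ equals $\gamma^*/p_i$, or it is larger and $q_i^*=\lambda_i\ge q_i$. The second follows from the choice of $\gamma^*$.

The left side of (9) is $-\nabla F(q^*)\cdot(q-q^*)$. Since $F$ is strictly convex, $q^*$ is the unique minimizer. With $\theta=1/q_i^*$, Lemma 1 reads

$$
\bar h_i(T)\ge\frac12\Big(\frac1{q_i^*}+1\Big)-\frac{q_i(T)-q_i^*}{2(q_i^*)^2}-O(1/T).
$$

Multiply by $w_i/N$, sum over $i$, and apply (9) to $q(T)$, as (4) permits. ∎

## 4 STATIONARY RANDOMIZED POLICIES

A Stationary Randomized policy $R$ selects stream $i$ with probability $\mu_i>0$ in each slot, independently of everything else, where $\sum_i\mu_i\le1$.

### 4.1 The main theorem

**Theorem 4.** *For any parameters $(N,p_i,\lambda_i,w_i)$ and single packet queues, every Stationary Randomized policy satisfies*

$$
\mathbb E[J^R]=\lim_{T\to\infty}J_T^R=\frac1N\sum_{i=1}^Nw_i\Big(\frac1{\lambda_i}-1+\frac1{p_i\mu_i}\Big). \tag{10}
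$$

*The unique best such policy, $R^S$, has*

$$
\mu_i^S=\frac{\sqrt{w_i/p_i}}{\sum_j\sqrt{w_j/p_j}},\qquad
\mathbb E[J^{R^S}]=\frac1N\sum_{i=1}^Nw_i\Big(\frac1{\lambda_i}-1\Big)+\frac1N\Big(\sum_{i=1}^N\sqrt{\frac{w_i}{p_i}}\Big)^2. \tag{11}
$$

*Moreover,*

$$
\mathbb E[J^*]\le\mathbb E[J^{R^S}]<3\,\mathbb E[J^*].
$$

*Proof.* Under $R$, the indicator $u_i(t)c_i(t)$ has mean $p_i\mu_i$ and is independent of $(h_i(t),z_i(t))$. Taking expectations in (3) gives

$$
\mathbb E[h_i(t+1)]=(1-p_i\mu_i)\,\mathbb E[h_i(t)]+p_i\mu_i\,\mathbb E[z_i(t)]+1.
$$

By (2), $\mathbb E[h_i(t)]\to1/\lambda_i-1+1/(p_i\mu_i)$, which proves (10).

By the Cauchy–Schwarz inequality, as in [1],

$$
S^2\le\Big(\sum_i\mu_i\Big)\Big(\sum_i\frac{w_i}{p_i\mu_i}\Big)\le\sum_i\frac{w_i}{p_i\mu_i}, \tag{12}
$$

with equality throughout exactly when $\mu=\mu^S$. This proves (11).

Finally, $R^S\in\Pi$, so (11) and Proposition 2 give

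$$
\mathbb E[J^*]\le\mathbb E[J^{R^S}]<A+B\le\mathbb E[J^*]+2\,\mathbb E[J^*].\qquad∎
$$

**Remark 5.** The intermediate inequality $\mathbb E[J^{R^S}]<4L_B$ of [1] also follows. Indeed, $q_i^*\le\lambda_i$ gives $A<2L_B$, and (12) with $\mu_i=q_i^*/p_i$ gives $B<2L_B$.

### 4.2 The best constant

Proposition 2 treats the arrivals and the channel separately. Treating them together gives the exact worst-case ratio.

**Theorem 6.** *Every network with single packet queues satisfies*

$$
\mathbb E[J^{R^S}]<(1+\sqrt2)\,\mathbb E[J^*].
$$

*No smaller constant holds for all $N$ and all arrival rates, even when $w_i=p_i=1$ for every $i$.*

Appendix A proves the inequality, and Appendix B proves that the constant cannot be lowered.

## 5 AGE-BASED MAX-WEIGHT POLICY

Let $\beta_i=w_i/(p_i\mu_i^S)$, so that $\sum_i\beta_i=S^2$. Among the nonempty queues, the policy $MW^S$ selects one that maximizes $\beta_ip_i(h_i(t)-z_i(t))$. The following is [1, Theorem 10]. We include a condensed form of its drift proof to show that the improved constants carry over.

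**Theorem 7.** *With single packet queues, $\mathbb E[J^{MW^S}]\le\mathbb E[J^{R^S}]$.*

*Proof.* The differences $h_i(t)-z_i(t)$ are nonnegative and vanish for empty queues. Since a maximum is at least the average with weights $\mu_i^S$,

$$
\sum_iu_i(t)\beta_ip_i\big(h_i(t)-z_i(t)\big)\ge\sum_iw_i\big(h_i(t)-z_i(t)\big).
$$

Hence (3) gives

$$
\sum_i\beta_i\,\mathbb E[h_i(t+1)-h_i(t)]\le S^2-\sum_iw_i\,\mathbb E[h_i(t)-z_i(t)].
$$

The left side has a nonnegative sum over $t\le T$, because $h_i(T+1)\ge1=h_i(1)$. Thus

$$
J_T^{MW^S}\le B+\frac1{NT}\sum_{t\le T}\sum_iw_i\,\mathbb E[z_i(t)].
$$

By (2) and (11), the right side tends to $\mathbb E[J^{R^S}]$. ∎

## 6 CONCLUDING REMARKS

With Bernoulli arrivals and single packet queues, the AoI of the best Stationary Randomized policy is an arrival term plus a scheduling term. Every policy has AoI at least the arrival term, because packets cannot be delivered before they arrive. Every policy also has AoI at least half the scheduling term, because each packet passes through each age once. These two facts give the factor 3.

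The constant $1+\sqrt2$ is exact for $R^S$. For Max-Weight we have proved only that it is an upper bound.

## REFERENCES

[1] I. Kadota and E. Modiano. Minimizing the Age of Information in Wireless Networks with Stochastic Arrivals. *ACM MobiHoc*, 2019. arXiv:1905.07020.

[2] S. Kaul, R. Yates and M. Gruteser. Real-Time Status: How Often Should One Update? *IEEE INFOCOM*, 2012.

[3] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh and E. Modiano. Scheduling Policies for Minimizing Age of Information in Broadcast Wireless Networks. *IEEE/ACM Transactions on Networking*, 2018. arXiv:1801.01803.

[4] V. Tripathi, R. Talak and E. Modiano. Information Freshness in Multi-Hop Wireless Networks. arXiv:2111.09217. The part on randomized policies appeared in preliminary form at Allerton 2017.

[5] Z. Zhao and I. Kadota. Optimizing Age of Information without Knowing the Age of Information. arXiv:2501.06688.

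[6] X. Chen, K. Gatsis, H. Hassani and S. Saeedi Bidokhti. Age of Information in Random Access Channels. arXiv:1912.01473.

[7] K. Saurav. 3-Competitive Policy for Minimizing Age of Information in Multi-Source M/G/1 Queuing Model. arXiv:2201.03502.

[8] Y. Inoue, H. Masuyama, T. Takine and T. Tanaka. A General Formula for the Stationary Distribution of the Age of Information and Its Application to Single-Server Queues. arXiv:1804.06139.

[9] Z. Jiang, B. Krishnamachari, S. Zhou and Z. Niu. Can Decentralized Status Update Achieve Universally Near-Optimal Age-of-Information in Wireless Multiaccess Channels? arXiv:1803.08189.

[10] K. Saurav and R. Vaze. Minimizing the Sum of Age of Information and Transmission Cost under Stochastic Arrival Model. arXiv:2104.10905.

## APPENDIX A: PROOF OF THE INEQUALITY IN THEOREM 6

Jiang et al. [9, Theorem 1] solve a single-stream problem with a price per transmission, using Bellman equations on a two-dimensional state space. Inequality (13) below is a slightly weaker form of the bound implied by their optimal value. We obtain it by counting.

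Fix a policy with $\mathbb E[J^\pi]<\infty$, a stream (whose index we omit), and $\theta>0$. Put $x=1/\lambda$.

Delivering the packet stamped $s$ raises $\tau$ by at most $s-\tau(s)=h(s)$, and $h(s)\le\theta+(h(s)-\theta)^+$. Summing over delivered packets gives

$$
T+1-h(T+1)=\tau(T+1)\le\theta D(T)+\sum_{s=1}^Ta(s)\big(h(s)-\theta\big)^+.
$$

The AoI starts at 1 and rises by at most 1 per slot, so $(h(T+1)-1)^2\le2\sum_{t\le T}h(t)$. Hence $\mathbb E[h(T+1)]=O(\sqrt T)$. Since $a(s)$ is independent of $h(s)$, it follows that

$$
\frac1T\sum_{t\le T}\mathbb E\big[(h(t)-\theta)^+\big]\ge x\big(1-\theta q(T)\big)-o(1).
$$

By (6), we also have $\frac1T\sum_{t\le T}\mathbb E[(\theta-h(t))^+]\le\theta^2q(T)/2+o(1)$. The identity $h=\theta+(h-\theta)^+-(\theta-h)^+$ now yields

$$
\bar h(T)\ge\theta+x-\Big(\theta x+\frac{\theta^2}2\Big)q(T)-o(1). \tag{13}
$$

Let $\alpha=\sqrt2-1$, so that $\alpha^2+2\alpha=1$. For stream $i$, choose $\theta_i>0$ with $\theta_ix_i+\theta_i^2/2=\alpha m_i^2$. By Cauchy–Schwarz,

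$$
\theta_i+x_i=\sqrt{x_i^2+2\alpha m_i^2}\,\sqrt{\alpha^2+2\alpha}\ \ge\ \alpha x_i+2\alpha m_i.
$$

Multiply (13) by $w_i/N$, sum over $i$ and use (7). This gives

$$
\mathbb E[J^\pi]\ge\alpha A+2\alpha B-\alpha B=\alpha(A+B).
$$

Therefore $\mathbb E[J^{R^S}]<A+B\le(1+\sqrt2)\,\mathbb E[J^*]$. ∎

## APPENDIX B: PROOF OF SHARPNESS IN THEOREM 6

Take $w_i=p_i=1$ and $\lambda_i=1/x$, where $x=\lceil\alpha N\rceil$ and $\alpha=\sqrt2-1$. By (11), $\mathbb E[J^{R^S}]=x-1+N=\sqrt2N+O(1)$. Since $\sqrt2/(2-\sqrt2)=1+\sqrt2$, it suffices to prove

$$
\limsup_{N\to\infty}\frac{\mathbb E[J^*]}{N}\le2-\sqrt2.
$$

We apply a threshold rule, of the kind studied in [9, 10], to each stream and serve the chosen packets in batches. Fix $\varepsilon>0$ and put $M=\lceil(1+\varepsilon)N\rceil$, $\theta=M-x$ and $L=\lceil\sqrt N\rceil$. Let $N$ be large enough that $L\le\theta$.

*Marks.* After marking a packet, a stream ignores the next $\theta$ slots and then marks its first arrival. The gap $X$ between marks has mean $M$ and variance $x^2-x$. Independently for each stream, let the initial number of ignored slots be $j$ with probability $1/M$ for $1\le j\le\theta$, and 0 with probability $x/M$. This is the stationary law of the countdown. Thus the streams mark independently, and each marks any given slot with probability $1/M$.

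*Policy.* Divide time into frames of $L$ slots. The first slots of successive frames select the streams in round-robin order. The other $L-1$ slots of a frame select the streams that marked a packet in the previous frame. If there are $L$ or more such streams, we say that the previous frame *overflows*, and the BS idles in these slots.

The number of marks in a frame is binomial with mean $NL/M\le L/(1+\varepsilon)$. By the Chernoff bound, a frame overflows with probability at most $e^{-cL}$, where $c>0$ depends only on $\varepsilon$.

*AoI.* Fix a stream $i$ and a slot $t>N^2+2L$, and put $s=t-2L$. Let $Y$ be the time from the stream's last mark before $s$ to $s$, with $Y=s$ if there is none. For $1\le k<s$, we have $\mathbb P(Y=k)=\mathbb P(X\ge k)/M$. These values sum to 1 over all $k\ge1$, and $Y\le s$, so

$$
\mathbb E[Y]\le\sum_{k\ge1}\frac{k\,\mathbb P(X\ge k)}M=\frac{\mathbb E[X(X+1)]}{2M}\le\frac12\Big(M+\frac{x^2}M+1\Big).
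$$

Let $G$ be the event that $Y\le N^2$ and no frame meeting $[s-N^2,s-1]$ overflows. On $G$, the marked packet or a fresher one is delivered before $t$, so $h_i(t)\le Y+2L$. If $Y>N^2$, the stream has no arrival in the last $N^2-\theta$ slots before $s$. Hence

$$
\mathbb P(G^c)\le(1-1/x)^{N^2-\theta}+N^2e^{-cL},
$$

which decays faster than any power of $N$.

Let $r$ be the last round-robin slot of stream $i$ before $t$. This slot is deterministic, and $h_i(t)\le NL+z_i(r)$ always holds. Since $\mathbb E[z_i(r)^2]\le2x^2$, we get $\mathbb E[h_i(t)^2]=O(N^3)$. By Cauchy–Schwarz, $\mathbb E[h_i(t)\mathbf 1_{G^c}]\to0$ as $N\to\infty$, uniformly in $i$ and $t$. Therefore

$$
\limsup_{N\to\infty}\frac{\mathbb E[J^*]}N\le\frac12\Big(1+\varepsilon+\frac{\alpha^2}{1+\varepsilon}\Big).
$$

As $\varepsilon\to0$, the right side tends to $(1+\alpha^2)/2=2-\sqrt2$. ∎
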